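# Allocation Is as Hard as Prediction, at an Accuracy Set by Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing whom to treat looks easier than predicting everyone's treatment effect. We determine how much easier it can be in the worst case. Fix any class of effect functions and a budget that covers a $\beta$ fraction of the population. We show that every mechanism with regret $\epsilon$ on differences of functions in the class yields a predictor with error $O(\epsilon)$, using $O(\beta^{-1}\log^2(1/\epsilon))$ times as much data. The mechanism may collect its data adaptively. The error is measured in an explicit loss that also bounds the regret of ranking by predictions. This loss moves from absolute to squared error as between-unit inequality grows. The factor $1/\beta$ is optimal. It disappears for symmetric convex classes when data are collected in one shot, but a factor $\beta^{-1/2}$ is unavoidable for such classes under adaptive collection.

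## 1 Introduction

Risk scores are often justified by the claim that a planner cannot target well without them. Shirali, Abebe, and Hardt (2024) examined this claim for people grouped into units, such as schools. They compared individual-level allocation (ILA), which pays for a predictor and ranks people, with unit-level allocation (ULA), which ranks units by free aggregate statistics. Unless prediction is very cheap, ULA wins when units are sufficiently unequal and the budget is not too large.

This comparison concerns two particular mechanisms, and the price of prediction is an input to it. It leaves open whether prediction is ever *necessary*. Where ULA fails, a third mechanism might survey a few people, follow promising leads, and allocate well without gathering enough data to predict.

We prove a reduction that limits every such mechanism. The data needed to allocate well also suffice to predict, up to a factor that depends on the budget. Inequality enters by setting the accuracy of the prediction.

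### 1.1 Our Results

A planner knows the average effect in each unit, but not how effects vary with individual features. This variation is a function $f$ from a known class $\mathcal F$. The planner buys noisy measurements, called surveys, and then treats a $\beta$ fraction of the population.

**The Loss That Inequality Induces.** For regularly spaced units, we define a loss $\Lambda$ on prediction errors. Without inequality, it is a tail average of the absolute error. When unit means are spread over a wide range $s$, it is the mean squared error divided by $\beta s$. Up to a rounding term, the regret of ILA is at most the $\Lambda$-loss of its predictor.

**Allocation Requires Prediction.** Our main result is the converse (Theorem 5.3). Suppose some mechanism has regret $\epsilon$ with $n$ surveys on the class $(\mathcal F-\mathcal F)/4$. Then $O(n\beta^{-1}\log^2(1/\epsilon))$ surveys suffice to predict every $f\in\mathcal F$ with loss $O(\epsilon)$, up to the same rounding term. The class need only be bounded. A symmetric convex class contains its difference class, so the two problems are then equivalent on the same class. For sparse linear models, taking differences doubles the sparsity.

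**What Scarcity Buys.** Table 1 shows how much a small budget can save. Upper bounds come from Theorems 5.3 and 6.1, and lower bounds from Theorems 7.1 and 7.2.

| | One-shot surveys | Adaptive surveys |
|---|---|---|
| Arbitrary class | $1/\beta$ | $1/\beta$ |
| Symmetric convex class | $1$ | between $1/\sqrt\beta$ and $1/\beta$ |

*Table 1: The largest factor by which allocation can need less data than prediction. Logarithmic factors in sample size and accuracy are omitted.*

**Summary.** Inequality makes coarse predictions sufficient, and scarcity can make it possible to ignore most of the population. In our model, there is no other polynomial saving.

### 1.2 Related Work

Our units and benchmark mechanisms come from Shirali et al. (2024). Perdomo (2024) and Fischer-Abaigar et al. (2025) weigh better predictions against wider access. Jacobsen and Kohli (2026) charge for data. They prove matching bounds when welfare is sampled person by person, and upper bounds when a model is fitted. Casacuberta and Hardt (2026) show that estimating regularly spread unit effects to accuracy $\sqrt\epsilon$ suffices for regret $\epsilon$. Corollary 5.4 shows that an analogous square root is necessary for individual effects, in every class.

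Statisticians have long asked whether classification is easier than regression (Devroye et al., 1996). Yang (1999) matches the two minimax rates under entropy and richness conditions. Audibert and Tsybakov (2007) and Hu et al. (2022) study plug-in rules under margin conditions. These results concern passive samples. To our knowledge, no earlier equivalence covers arbitrary classes, adaptive data collection, and a hard budget.

Langford and Zadrozny (2005) obtain probability estimates from classifiers at many thresholds, and boosting (Schapire, 1990) reweights the population. We keep both the population and the budget fixed. Like gradient boosting (Friedman, 2001), our reduction works on residuals. Lemma 5.2 is in the spirit of martingale cotype (Pisier, 1975), with a potential close to that of Ghai et al. (2020). The fact that averaging over thresholds gives squared error is classical (Schervish, 1989).

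## 2 Our Model

There are $M$ units, each containing one individual of every feature type $x\in[N]$. We write $\langle\cdot\rangle$ for the average over $x$. The expected treatment effect on individual $(k,x)$ is
$$\tau(k,x)=\theta_k+f(x).$$
The unit means $\theta_k\in[1/4,3/4]$ are known. The unknown $f$ belongs to a class $\mathcal F\subseteq[-1/4,1/4]^N$ of functions with $\langle f\rangle=0$. The *difference class* is
$$\mathcal D=\{(f-f')/4: f,f'\in\mathcal F\}.$$
If $\mathcal F$ is convex and $\mathcal F=-\mathcal F$, then $\mathcal D\subseteq\mathcal F$.

**Budget and Regret.** An allocation $a$ is a set of $K=\beta MN$ individuals, where $\beta\le1/2$. Its value $V(a,\tau)$ is the average of $\tau$ over $a$. Let $h(\tau)=\max_aV(a,\tau)$. The regret of $a$ is $h(\tau)-V(a,\tau)$.

**Inequality.** Unless stated otherwise, the units are regularly spaced: for some $s\ge0$ and $\kappa\ge1$,
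$$s/M\le\theta_k-\theta_{k+1}\le\kappa s/M\qquad(1\le k<M).$$
For $M\ge2$, the Gini index of $\theta$ is then of order $s$, up to a factor $\kappa$. If $s>0$, we assume that $\beta M$ is an integer. The rounding term $\eta=s/(\beta M^2)$ accounts for there being finitely many units. The case $M=1$, $s=0$ describes an arbitrary population without unit-level information.

**Surveys and Mechanisms.** A survey of $(k,x)$ returns a fresh Bernoulli variable with mean $\tau(k,x)$. Any unbiased measurement in $[0,1]$ can be rounded to such a bit. A *mechanism* makes at most $n$ surveys and outputs an allocation. A *predictor* instead outputs a mean-zero $\hat f\in[-1/4,1/4]^N$. Both may randomize and choose surveys adaptively. They are *one-shot* if all surveys are chosen before any answer is seen.

ILA treats the $K$ individuals with the largest $\theta_k+\hat f(x)$. ULA treats the top $\beta M$ units, or a uniformly random set if $s=0$. We do not model private knowledge held by unit administrators.

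**Definition 2.1 (Prediction loss).** Let $\mathcal B=\{b\in[-1,1]^N:\langle b\rangle=0,\ \langle|b|\rangle\le2\beta\}$. The loss of an error $\Delta\in\mathbb R^N$ is
$$\Lambda(\Delta)=\frac1\beta\max_{b\in\mathcal B}\Big\{\langle b\Delta\rangle-\frac s4\langle b^2\rangle\Big\}.$$

Here $b$ is a shift of resources between types. The penalty reflects that a larger shift must reach into less promising units.

**Definition 2.2 (Sample complexities).** $A(\mathcal F,\epsilon)$ is the fewest surveys with which a mechanism has expected regret at most $\epsilon$ for every $f\in\mathcal F$. Likewise, $P(\mathcal F,\epsilon)$ is the fewest with which a predictor has $\mathbb E\Lambda(\hat f-f)\le\epsilon$ for every $f\in\mathcal F$.

Throughout, $0<\epsilon\le1/2$, and $C,c>0$ denote absolute constants.

## 3 Illustrating the Key Idea

Consider evenly spaced units and an $f$ that is small compared with $\beta s$. We ignore rounding in this section. The best allocation treats type $x$ in the top $\beta+f(x)/s$ fraction of units. It gains $\langle f^2\rangle/(2\beta s)$ over ULA.

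Put a prior on $f$, with mean $m$ and variance $v=\mathbb E\langle(f-m)^2\rangle$. Draw a *decoy* $f'$ from the same prior. By combining real surveys of $f$ with simulated surveys of $f'$, we can run a given mechanism on the population $\theta\pm(f-f')/4$, with a random sign. Everything we already know about $f$ cancels in this population. The available gain is $2v/(32\beta s)$.

Let $d$ and $d'$ be the changes in the posterior means of $f$ and $f'$ during the run. The mechanism gains at most $\mathbb E\langle(d-d')^2\rangle/(32\beta s)$. It cannot tell the real function from the decoy, so $d$ and $d'$ have the same law. Regret $\epsilon$ therefore forces
$$\mathbb E\langle d^2\rangle\ge v/2-8\beta s\epsilon.$$
The left side is the variance removed by the run. Repeating with the new posterior brings the mean squared error to $O(\beta s\epsilon)$ in logarithmically many runs.

At lower inequality, the loss is no longer quadratic, and variance is the wrong measure of progress. The next two sections treat all levels of inequality together.

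## 4 The Loss That Inequality Induces

We first describe the shape of $\Lambda$. Let $\Gamma(u)=\min\{u,u^2/(\beta s)\}$, with $\Gamma(u)=u$ if $s=0$. Proofs not given in the text are in Appendix A.

**Lemma 4.1 (Shape of the loss).** $\Lambda$ is convex and even, $\Lambda(0)=0$, and $\Lambda(t\Delta)\le t^2\Lambda(\Delta)$ for $t\ge1$. If $\langle\Delta\rangle=0$, then:

1. $\frac34\Gamma(\langle|\Delta|\rangle)\le\Lambda(\Delta)\le2\Gamma(\|\Delta\|_\infty)$.
2. If $s>0$ and $\|\Delta\|_\infty\le\beta s$, then $\Lambda(\Delta)=\langle\Delta^2\rangle/(\beta s)$.
3. If $\|b\|_\infty\le1$ and $\langle|b|\rangle\le2\beta$, then $\langle|b\Delta|\rangle\le2\beta\Lambda(\Delta)+\frac s8\langle b^2\rangle$.

For $s=0$, the loss is the mean of the top $\beta$ fraction of errors minus the mean of the bottom $\beta$ fraction. We denote this case by $\Lambda_0$.

### 4.1 Upper Bounding the Regret of ILA

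**Lemma 4.2.** The regret of ILA is at most $\Lambda(f-\hat f)+\eta/4$. In particular, for mean-zero $\Delta$,
$$h(\theta+\Delta)-h(\theta)\le\Lambda(\Delta)+\eta/4.\tag{1}$$

### 4.2 Lower Bounding the Regret of ULA

The regret of ULA, averaged over the two populations $\theta\pm\Delta$, is
$$\ell(\Delta)=\tfrac12h(\theta+\Delta)+\tfrac12h(\theta-\Delta)-h(\theta).$$

**Lemma 4.3.** For every $\Delta$, we have $\Lambda(\Delta)\le4\kappa\,\ell(\Delta)+\kappa^2\eta/2$.

Thus an error has small loss exactly when ULA could afford to ignore an effect of the same shape.

## 5 From Any Mechanism to a Predictor

Fix a mechanism that uses $n$ surveys and has regret at most $\epsilon$ on $\mathcal D$. Fix also a finitely supported prior on $\mathcal F$. A *decoy round* has three steps.

1. Draw $f'$ from the current posterior of $f$, and draw a fair sign $\xi$.
2. Run the mechanism. When it asks about $(k,x)$, make one real survey $Y$ and simulate $Y'\sim\mathrm{Bernoulli}(\theta_k+f'(x))$. Answer with a Bernoulli variable of mean $\theta_k+\xi(Y-Y')/4$.
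3. Add $\xi$, the queries, all $Y$ and $Y'$, the answers, and the output to the history. Discard $f'$.

Let $m_j$ be the posterior mean of $f$ after $j$ rounds. We first show that each round moves this mean substantially, unless the error is already small.

**Lemma 5.1 (Every round makes progress).** With $\bar\epsilon=64\kappa^2(\epsilon+\eta)$,
$$\mathbb E\Lambda(f-m_j)\le32\kappa\,\mathbb E\Lambda(m_{j+1}-m_j)+\bar\epsilon.$$

On the other hand, a martingale cannot keep moving this much.

**Lemma 5.2 (Some round makes little progress).** Let $m_0,m_1,\dots$ be the conditional means of $f$ along any filtration. Suppose $\mathbb E\Lambda(f-m_0)\le u$ with $u>0$, and put $L=\max\{1,\log(1+1/u)\}$. For $0<\gamma\le1/5$ and $J\ge1$,
$$\min_{0\le j<J}\mathbb E\Lambda(m_{j+1}-m_j)\le\Big(6\gamma+\frac{3L}{2\gamma\beta J}\Big)u.$$

The two lemmas give the equivalence.

**Theorem 5.3 (Allocation is as hard as prediction).** For every class $\mathcal F$,
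$$A(\mathcal F,\epsilon+\eta)\le P(\mathcal F,\epsilon)$$
and
$$P\big(\mathcal F,\,256\kappa^2(\epsilon+\eta)\big)\le\frac{C\kappa^2\log^2(1/\epsilon)}{\beta}\,A(\mathcal D,\epsilon).$$
If $s>0$ and $\|f\|_\infty\le\beta s/2$ for all $f\in\mathcal F$, the factor on the right improves to $C\kappa\log(1/\epsilon)$.

*Proof.* The first inequality is Lemma 4.2. For the second, fix a prior and run decoy rounds.

Suppose that at some round the expected loss is at most $u$, where $u\ge4\bar\epsilon$. Apply Lemma 5.2 from that round with $\gamma=1/(1536\kappa)$ and $J=\lceil384\kappa L/(\gamma\beta)\rceil$. Within $J$ rounds there is an index $j$ with $32\kappa\,\mathbb E\Lambda(m_{j+1}-m_j)\le u/4$. By Lemma 5.1, the expected loss at round $j$ is at most $u/4+\bar\epsilon\le u/2$. This index depends on the prior but not on the data.

The initial loss is at most $1$. After $O(\log(1/\epsilon))$ halvings, each taking $O(\kappa^2\log(1/\epsilon)/\beta)$ rounds, it is at most $4\bar\epsilon$.

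Under the additional assumption, Lemma 4.1(2) applies to all errors and increments. Write $u_j=\mathbb E\Lambda(f-m_j)$. Orthogonality gives $\mathbb E\Lambda(m_{j+1}-m_j)=u_j-u_{j+1}$. Hence $u_{j+1}\le(1-\frac1{64\kappa})u_j$ whenever $u_j\ge2\bar\epsilon$, and $O(\kappa\log(1/\epsilon))$ rounds suffice.

It remains to remove the prior. With the number of surveys fixed, a deterministic predictor consists of one of finitely many query trees and an output from a compact set at each leaf. Randomized predictors are the probability measures on this compact space. Their expected loss is linear and weakly continuous in that measure, and linear in the prior. The minimax theorem (Sion, 1958) gives one predictor that meets the bound for every $f\in\mathcal F$. ∎

**Corollary 5.4 (Inequality saves at most a square root).** The predictor of Theorem 5.3 satisfies
$$\mathbb E\langle|\hat f-f|\rangle\le C\big(\bar\epsilon+\sqrt{\beta s\bar\epsilon}\big).$$

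This follows from Lemma 4.1(1) and Jensen's inequality. When inequality is low, we need neither regular spacing nor features shared across units. This gives a converse to the result of Shirali et al.

**Corollary 5.5 (Allocation requires prediction if inequality is low).** Let $\theta$ be any profile, with mean $\bar\theta$ and Gini index $G$. Let $\mathcal F\subseteq[-1/4,1/4]^{MN}$ be any class of mean-zero functions of $(k,x)$. Then $C\beta^{-1}\log^2(1/\epsilon)\,A(\mathcal D,\epsilon)$ surveys suffice for a predictor over all individuals with
$$\mathbb E\Lambda_0(\hat f-f)\le256\,(\epsilon+2\bar\theta G/\beta)\qquad\text{for every }f\in\mathcal F.$$

## 6 One-Shot Surveys

Many programs field a single survey. For symmetric convex classes, a small budget then offers no discount. The next theorem also allows arbitrary profiles and constraints on the allocation, such as quotas.

**Theorem 6.1 (No discount in one shot).** Let $\theta$ be any profile, and let $\mathcal F\subseteq[-1/4,1/4]^{MN}$ be compact, convex, and symmetric. Define $h$ and $\ell$ using any nonempty family of feasible allocations. Suppose a one-shot mechanism has regret at most $\epsilon$ on $\mathcal F$ with $n\ge1$ surveys. Then a one-shot predictor with $32n$ surveys and values in $\mathcal F$ satisfies
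$$\mathbb E\,\ell\big((\hat f-f)/2\big)\le\big(3+\log_2(\sqrt n/\epsilon)\big)\,\epsilon\qquad\text{for every }f\in\mathcal F.$$

In the setting of Section 2, Lemmas 4.1 and 4.3 give $\Lambda(\Delta)\le16\kappa\,\ell(\Delta/2)+2\kappa^2\eta$. So ILA, with a suitable predictor and $32$ times the data, matches every one-shot mechanism up to $O(\kappa\log(n/\epsilon))$ in regret and the rounding term. This holds at every budget.

**Example 6.2 (When prediction pays).** Let $f$ be constant on each of $d\ge2$ equal groups of types, with $|f|\le\delta$. We ignore logarithms, $\kappa$, and $\eta$. Standard mean estimation gives an optimal error of $e_n=\min\{\delta,\sqrt{d/n}\}$, both on average and in the maximum norm. The best one-shot regret, summed over recipients, is therefore
$$K\,\Gamma(e_n)=\min\{Ke_n,\ MNe_n^2/s\}.$$
Suppose each survey costs $p$ units of welfare. Some one-shot mechanism has a worst-case total loss far below that of ULA if and only if
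$$K\gg pd/\delta^3\qquad\text{and}\qquad s\ll MN\delta^4/(pd).$$
These are high-budget and low-inequality conditions like those of Shirali et al., now necessary and sufficient among all one-shot mechanisms.

## 7 What Scarcity Buys

The two constructions in this section have $M=1$ and $\theta=1/2$. The first shows that the dependence on $\beta$ in Theorem 5.3 is optimal.

**Theorem 7.1 (The factor $1/\beta$ is necessary).** For every $\epsilon$ and integer $1/\beta\ge16$, there are a class $\mathcal F$ and an $n\ge1$ with the following properties. A one-shot mechanism with $n$ surveys has regret at most $\epsilon$ on $\mathcal D$, while
$$P(\mathcal F,1/32)\ge\frac{c\,n}{\beta\log(1/\epsilon)}.$$

The second shows that Theorem 6.1 fails for adaptive mechanisms.

**Theorem 7.2 (Adaptivity helps on convex classes).** For integers $q\ge4$ and $B\ge1$, let $\epsilon=1/q$ and $\beta=1/(2Bq)^2$. There are a symmetric convex class $\mathcal F$ and an $n\ge1$, polynomial in $Bq$, such that
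$$A(\mathcal F,2\epsilon)\le n\qquad\text{and}\qquad P(\mathcal F,1/16)\ge\frac{c\,\epsilon^3}{\sqrt\beta}\,n.$$

The mechanism first estimates where prediction would be most valuable, and then learns a predictor only there. It exploits the fact that the value of a model can be cheaper to estimate than the model itself (Blum and Hu, 2018; Kong and Valiant, 2018).

## 8 Discussion

A planner who treats a constant share of the population cannot save much data by aiming at decisions instead of predictions. Every lower bound for prediction becomes a lower bound for all allocation mechanisms. What the planner can do is settle for the accuracy that inequality calls for. When the zero predictor is accurate enough, this is ULA.

Our guarantees are worst-case over a class, and particular populations may be easier. The predictors come from a minimax argument and need not be efficiently computable. The two-sided description by $\Lambda$ uses regular spacing and shared features. Finally, we have not determined the exponent of $\beta$ for adaptive mechanisms on convex classes, which lies between $1/2$ and $1$.

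## A Missing Proofs

### Proof of Lemma 4.1

$\Lambda$ is a maximum of affine functions indexed by a symmetric set, so it is convex and even. Clearly $\Lambda(0)=0$. If $b$ is optimal for $t\Delta$, using $b/t$ for $\Delta$ gives $\Lambda(\Delta)\ge\Lambda(t\Delta)/t^2$.

For $b\in\mathcal B$, we have $\langle b\Delta\rangle\le2\beta\|\Delta\|_\infty$. If $s>0$, we also have $b\Delta-sb^2/4\le\Delta^2/s$ pointwise. These give the upper bound in (1). Under the assumption of (2), the pointwise maximizer $b=2\Delta/s$ lies in $\mathcal B$, which proves (2).

For the lower bound in (1), put $u=\langle|\Delta|\rangle$ and $q=\min\{\beta,u/s\}$, with $q=\beta$ if $s=0$. The vector $b=q(\operatorname{sign}\Delta-\langle\operatorname{sign}\Delta\rangle)$ lies in $\mathcal B$ and has $\langle b^2\rangle\le q^2$. Hence $\beta\Lambda(\Delta)\ge qu-sq^2/4\ge3qu/4$.

For (3), let $z=|b|\operatorname{sign}\Delta$ and $b'=(z-\langle z\rangle)/2$. Then $b'\in\mathcal B$, $\langle b'\Delta\rangle=\langle|b\Delta|\rangle/2$, and $\langle b'^2\rangle\le\langle b^2\rangle/4$. Insert $b'$ in Definition 2.1. ∎

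### Proofs of Lemmas 4.2 and 4.3

It suffices to consider allocations that treat each type $x$ in its top $M\alpha(x)$ units. Here $\alpha(x)$ lies on the grid $\{0,1/M,\dots,1\}$ and $\langle\alpha\rangle=\beta$. Put $\psi(j/M)=\frac1M\sum_{k\le j}\theta_k$. The value of such an allocation is
$$U(\alpha,f)=\beta^{-1}\langle\psi(\alpha)+\alpha f\rangle.$$
By regular spacing, $\psi(\alpha)+\frac s2\alpha^2$ is concave on the grid, and $\psi(\alpha)+\frac{\kappa s}2\alpha^2$ is convex on it.

Any $\alpha\in[0,1]^N$ with $\langle\alpha\rangle=\beta$ is the mean of a random grid vector with the same average, each coordinate being rounded to a neighboring grid point. Indeed, a unit cube cut by an integer sum constraint has integer vertices. Each rounded coordinate has variance at most $1/(4M^2)$.

*Lemma 4.2.* Let $\alpha^*$ and $\hat\alpha$ be optimal for $f$ and $\hat f$, and let $b=\alpha^*-\hat\alpha\in\mathcal B$. Round their midpoint. The piecewise linear extension of $\psi(\alpha)+\frac s2\alpha^2$ is concave, and rounding preserves its expectation. Optimality of $\hat\alpha$ therefore gives
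$$U(\hat\alpha,\hat f)\ge\frac{U(\alpha^*,\hat f)+U(\hat\alpha,\hat f)}2+\frac{s}{8\beta}\langle b^2\rangle-\frac\eta8.$$
It follows that
$$U(\alpha^*,f)-U(\hat\alpha,f)\le\frac1\beta\Big(\langle b(f-\hat f)\rangle-\frac s4\langle b^2\rangle\Big)+\frac\eta4\le\Lambda(f-\hat f)+\frac\eta4.$$
For inequality (1), take $\hat f=0$ and note that ULA has expected value $h(\theta)$ for every mean-zero $\Delta$.

*Lemma 4.3.* Take $b\in\mathcal B$, with positive and negative parts $b_+$ and $b_-$. Both have the same average $q\le\beta$. The vectors $\alpha_\pm=\beta+(b_\pm-q)/(2\kappa)$ lie in $[0,1]^N$ and have average $\beta$. They satisfy
$$\alpha_+-\alpha_-=\frac b{2\kappa},\qquad\sum_\pm\langle(\alpha_\pm-\beta)^2\rangle\le\frac{\langle b^2\rangle}{4\kappa^2}.$$
Convexity on the grid gives a slope $t$ such that
$$\psi(\alpha)\ge\beta h(\theta)+t(\alpha-\beta)-\tfrac{\kappa s}2(\alpha-\beta)^2$$
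at every grid point. If $s=0$, this holds because $\psi$ is linear. Use the rounding of $\alpha_\pm$ for the population $\theta\pm\Delta$ and add the two values. We get
$$2\ell(\Delta)\ge\frac1{2\kappa\beta}\Big(\langle b\Delta\rangle-\frac s4\langle b^2\rangle\Big)-\frac{\kappa\eta}4.$$
Maximize over $b$. ∎

### Proof of Lemma 5.1

Condition on the history before round $j+1$. Then $f$ and $f'$ are independent and identically distributed with mean $m_j$. Given $(f,f',\xi)$, the mechanism receives correctly distributed surveys of $\theta+g$, where $g=\xi(f-f')/4\in\mathcal D$.

Let $m_j+d$ and $m_j+d'$ be the conditional means of $f$ and $f'$ given the record of the round. Thus $d=m_{j+1}-m_j$. Exchanging $(f,Y)$ with $(f',Y')$ and negating $\xi$ preserves the joint law. Hence $d$ and $d'$ have the same law.

The output $a$ is part of the record and $V$ is linear in $\tau$. Therefore
$$\mathbb Eh(\theta+g)-\epsilon\le\mathbb EV(a,\theta+g)=\mathbb EV\big(a,\theta+\xi(d-d')/4\big).$$
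By inequality (1) and the convexity and evenness of $\Lambda$, the right side is at most $h(\theta)+\frac12\mathbb E\Lambda(d)+\eta/4$. Since $g$ has a symmetric law,
$$\mathbb E\ell(g)\le\tfrac12\mathbb E\Lambda(d)+\epsilon+\eta/4.$$
Jensen's inequality and Lemmas 4.1 and 4.3 give
$$\mathbb E\Lambda(f-m_j)\le\mathbb E\Lambda(f-f')\le16\,\mathbb E\Lambda(g)\le64\kappa\,\mathbb E\ell(g)+8\kappa^2\eta.$$
Combine the last two displays and average over the history. ∎

### Proof of Lemma 5.2

Put $r=f-m_0$, $D_j=m_j-m_0$, $d_j=m_{j+1}-m_j$, and $t=s+u$. These vectors have mean zero over $x$, and $|r|\le1$. Each $D_j$ is a conditional mean of $r$, so $\mathbb E\Lambda(D_j)\le u$. We use the potential
$$\phi(z)=(t+|z|)\log(1+|z|/t)-|z|,$$
for which $\phi(0)=\phi'(0)=0$ and $\phi''(z)=1/(t+|z|)$.

*The total potential is small.* Let $v=\min\{1,|r|/t\}$. Since $\phi(z)\le z^2/(2t)$ and $\phi(z)\le|z|\log(1+|z|/t)$, we have $\phi(r)\le Lv|r|$. Apply Lemma 4.1(3) with $b=\beta v$ and use $sv\le|r|$. This gives
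$$\langle v|r|\rangle\le2\Lambda(r)+\tfrac18\langle v|r|\rangle.$$
Hence $\mathbb E\langle\phi(r)\rangle\le3Lu$.

*Increments consume potential.* Let $w_j=t+|D_j|+|D_{j+1}|$. Taylor's theorem gives, pointwise,
$$\phi(D_{j+1})\ge\phi(D_j)+\phi'(D_j)d_j+\frac{d_j^2}{2w_j}.$$
The linear term has expectation zero. Summing and applying Jensen's inequality,
$$\sum_{j<J}\mathbb E\langle d_j^2/w_j\rangle\le2\,\mathbb E\langle\phi(D_J)\rangle\le2\,\mathbb E\langle\phi(r)\rangle\le6Lu.\tag{2}$$

*An increment that consumes little has small loss.* For $b\in\mathcal B$, use $b^2\le|b|$ and Lemma 4.1(3) to get
$$\langle b^2w_j\rangle\le\tfrac54s\langle b^2\rangle+2\beta\big(u+\Lambda(D_j)+\Lambda(D_{j+1})\big).$$
Also $bd_j\le\gamma b^2w_j+d_j^2/(4\gamma w_j)$. As $\gamma\le1/5$, the penalty in Definition 2.1 absorbs the term $\frac54\gamma s\langle b^2\rangle$. Thus
$$\Lambda(d_j)\le2\gamma\big(u+\Lambda(D_j)+\Lambda(D_{j+1})\big)+\frac{\langle d_j^2/w_j\rangle}{4\gamma\beta}.$$
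Take expectations, average over $j<J$, and apply (2). ∎

### Proof of Corollary 5.5

Regard each individual as a separate type in a single unit. The value $V(a,\theta)$ varies over allocations by $\Lambda_0(\theta)$. So an allocation with regret $\epsilon$ for $\theta+g$ has regret at most $\epsilon+\Lambda_0(\theta)$ for $g$ alone. Moreover,
$$\Lambda_0(\theta)\le\langle|\theta-\bar\theta|\rangle/\beta\le2\bar\theta G/\beta.$$
Decoy rounds can be run for any $\theta$. The proofs of Lemma 5.1 and Theorem 5.3 therefore apply with $s=0$, $\kappa=1$, and $\epsilon$ replaced by $\epsilon+2\bar\theta G/\beta$. If this number exceeds $1/2$, the zero predictor suffices. ∎

### Proof of Theorem 6.1

Index individuals by $i$. We may assume that the mechanism makes exactly $n$ surveys. Let $n\lambda_i$ be the expected number made of $i$, and define
$$(g,g')=\sum_i\frac{\lambda_ig_ig'_i}{\theta_i(1-\theta_i)},\qquad\|g\|^2=(g,g).$$
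The design does not depend on the answers. So the Kullback–Leibler divergence of the mechanism's output under $\theta+g$ from its output under $\theta$ is at most $n\|g\|^2$.

Fix a finitely supported prior. The predictor surveys $n'=32n$ individuals drawn independently from $\lambda$, obtains data $Z$, and outputs the posterior mean $\hat f$. Let $f'$ be an independent draw from the posterior, and put $g_0=(f-f')/2\in\mathcal F$. By Jensen's inequality and the symmetry of $g_0$,
$$\mathbb E\ell\big((f-\hat f)/2\big)\le\mathbb Eh(\theta+g_0)-h(\theta).\tag{3}$$

For the analysis, let $a_j$ be the output of a fresh run of the mechanism on $\theta+g_{j-1}$, and define
$$g_j=\mathbb E[g_{j-1}\mid a_j]=\mathbb E[g_0\mid a_j]\in\mathcal F.$$
Let $I_j$ be the mutual information between $a_j$ and $g_{j-1}$. Then $I_{j+1}\le n\,\mathbb E\|g_j\|^2$ by the divergence bound. Also $I_1\le n$, because a run observes $n$ bits.

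We claim that $\mathbb E\|g_j\|^2\le8I_j/n'$. For fixed $g\in\mathcal F$, let $S_g$ be the average over $Z$ of
$$\frac{g_i(Y-\theta_i)}{\theta_i(1-\theta_i)}.$$
Given $f$, each term lies in $[-1,1]$, has mean $(g,f)$, and has second moment at most $2\|g\|^2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get for $t=\pm1/4$ that
$$\mathbb E\exp\Big(n'\big[t\big(S_g-(g,f)\big)-2t^2\|g\|^2\big]\Big)\le1.$$
The information between $a_j$ and $(f,Z)$ is at most $I_j$. The Donsker–Varadhan inequality, used as in Russo and Zou (2016), gives
$$\mathbb E\Big[t\big(S_{g_j}-(g_j,f)\big)-2t^2\|g_j\|^2\Big]\le I_j/n'.$$
The same holds for $f'$, since $(f',Z)$ and $(f,Z)$ have the same law. Add the inequality for $f$ with $t=-1/4$ to the one for $f'$ with $t=1/4$. As $\mathbb E(g_j,f-f')=2\mathbb E\|g_j\|^2$, we obtain $\frac14\mathbb E\|g_j\|^2\le2I_j/n'$, which is the claim.

It follows that $I_{j+1}\le I_j/4$. So $I_J\le\epsilon^2$ for $J=1+\lceil\log_2(\sqrt n/\epsilon)\rceil$. The regret guarantee gives
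$$\mathbb Eh(\theta+g_{j-1})-\epsilon\le\mathbb EV(a_j,\theta+g_{j-1})\le\mathbb Eh(\theta+g_j).$$
Since $\mathbb Eg_{J-1}=0$ and $V\in[0,1]$, Pinsker's inequality gives $\mathbb EV(a_J,\theta+g_{J-1})\le h(\theta)+\sqrt{I_J/2}$. Thus the right side of (3) is at most $(J+1)\epsilon$. The minimax argument from Theorem 5.3, with the design held fixed, removes the prior. ∎

### Proof of Theorem 7.1

We use a counting fact here and in the next proof. If $n$ binary answers identify each of $T$ candidates with probability at least $1/2$, then $n\ge\log_2T-1$. This holds because, for fixed coins, there are at most $2^n$ outputs.

Let $K=2\lceil4\log(2/\epsilon)\rceil$ and $N=K/\beta$, so $N\ge192$. There are at least $2^N/(N+1)$ balanced vectors in $\{\pm1/4\}^N$. A Hamming ball of radius $N/4$ contains at most $2^{0.82N}$ vectors. Greedy selection gives a class $\mathcal F$ of at least $2^{N/10}$ balanced vectors, any two of which differ in at least $N/4$ places.

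*Allocation.* A nonzero $g\in\mathcal D$ takes values in $\{0,\pm1/8\}$ and equals $1/8$ on at least $N/8$ individuals. Choose $16K$ individuals without replacement. By the Chernoff bound, at least $K$ of them have $g=1/8$, except with probability $e^{-K/4}\le\epsilon/2$. With $O(\log(K/\epsilon))$ surveys each, we learn all $16K$ values except with probability $\epsilon/2$. Treat the best $K$. The regret is at most $\epsilon$, and $n=O(K\log(1/\epsilon))$.

*Prediction.* Distinct members of $\mathcal F$ satisfy $\langle|f-f'|\rangle\ge1/8$. For $s=0$, the proof of Lemma 4.1(1) gives $\Lambda(\Delta)\ge\langle|\Delta|\rangle$. By Markov's inequality, expected loss $1/32$ identifies $f$ with probability at least $1/2$. So $P(\mathcal F,1/32)\ge N/10-1$. ∎

### Proof of Theorem 7.2

Put $\pi=2B\beta=1/(2Bq^2)$, so that $\pi^2=\epsilon^2\beta$ and $2\pi\le\epsilon^2$. The population consists of $B$ blocks, each a copy of $\{1,\dots,2/\pi\}^R$, with $R$ chosen below. For $j\in[R]$, let the feature $z_j$ be $1$ if coordinate $j$ equals $1$, be $-1$ if it equals $2$, and be $0$ otherwise. Within a block, the features are independent, have mean zero, and are nonzero with probability $\pi$.

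Let $\mathcal F$ consist of the functions that on each block $i$ have the form
$$f=\tfrac14\sum_jw_{ij}z_j,\qquad\sum_j|w_{ij}|\le1.$$
This class is symmetric and convex. Let $\omega_i=\max_j|w_{ij}|$ and $\omega=\max_i\omega_i$. For $\sigma=\pm1$, let $S_{ij\sigma}$ be the part of block $i$ where $z_j=\sigma$. It contains exactly a $\beta$ fraction of the population, and the average of $4f$ over it is $\sigma w_{ij}$.

*These sets are nearly optimal.* In block $i$, let $X=\sum_j|w_{ij}z_j|\ge4|f|$. Then
$$X^2\le\omega_iX+Q,\qquad Q=\sum_{j\ne l}|w_{ij}w_{il}z_jz_l|,$$
and the block average of $Q$ is at most $\pi^2$. Hence $(X-\omega_i-\epsilon)_+\le Q/\epsilon$ has block average at most $\pi^2/\epsilon$. This has two consequences.

- The average of $4f$ over any allocation is at most $\omega+\epsilon+\pi^2/(\epsilon\beta)=\omega+2\epsilon$.
- The average $t_i$ of $4f$ over the top $\pi/2$ fraction of block $i$ satisfies $\omega_i\le t_i\le\omega_i+\epsilon+2\pi/\epsilon\le\omega_i+2\epsilon$.

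*Allocation.* First estimate every $t_i$ to within $\epsilon/4$ by sampling individuals from the block and surveying each repeatedly. The upper-tail mean $t_i$ is $(4/\pi)$-Lipschitz in the distribution function of $4f\in[-1,1]$ under the supremum norm. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, $n_0=\mathrm{poly}(Bq)$ surveys suffice with failure probability $\epsilon/2$. The number $n_0$ does not depend on $R$. The block $i$ with the largest estimate has $\omega_i\ge\omega-5\epsilon/2$.

Every pattern $z\in\{\pm1\}^R$ occurs in this block. Survey individuals with uniformly random such patterns. Then $4z_j(Y-1/2)$ is bounded by $2$ in absolute value and has mean $w_{ij}$. So $O(\epsilon^{-2}\log(R/\epsilon))$ surveys estimate all $w_{ij}$ to within $\epsilon/4$, with failure probability $\epsilon/2$. Treat the set $S_{ij\sigma}$ with the largest estimate of $\sigma w_{ij}$.

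If no estimate fails, then $\sigma w_{ij}\ge\omega-3\epsilon$ and the regret is at most $5\epsilon/4$. Otherwise it is at most $1/2$. The expected regret is therefore below $2\epsilon$. With $R=q\,2^{n_0}$, the total number of surveys is $n=O(\epsilon^{-2}\log R)$, which is polynomial in $Bq$.

*Prediction.* Consider the $R^B$ functions for which each row $w_i$ is a standard basis vector. For mean-zero $\Delta$, the average of $\Delta$ over any allocation is at most $\Lambda_0(\Delta)$ in absolute value. So if $\Lambda_0(\hat f-f)<1/8$, the averages of $\hat f$ over the sets $S_{ij1}$ identify $f$. Markov's inequality and the counting fact give $P(\mathcal F,1/16)\ge B\log_2R-1$. Since $B=\epsilon/(2\sqrt\beta)$, this is at least $c\,\epsilon^3n/\sqrt\beta$. ∎
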